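# Switching position-force control against a Kelvin–Voigt wall: input-to-state stability for all positive gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manipulator that makes and breaks contact with a Kelvin–Voigt wall can be controlled by switching between a position and a force controller. For time-varying references, the known input-to-state stability (ISS) conditions for this loop rest on worst-case switching, and they demand very large damping when the wall is stiff. For one contact degree of freedom, we prove that the tracking error is ISS for all positive gains and wall parameters. The inputs are the feedforward perturbations and the reference velocity, and every decay rate below that of the slower mode is attained. The reference velocity can be dropped from the estimate if the average time between approaches of the reference to the wall exceeds an explicit threshold. This threshold is exact for a sufficiently stiff wall and equal damping in the two modes. With the other parameters fixed, the worst-case gain from the two inputs to the position error grows like the fourth root of the wall stiffness. The two stability estimates extend to rigid multi-degree-of-freedom manipulators with model-based compensation and a flat frictionless wall.

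## 1 Introduction

In teleoperation, assembly and inspection, a robot follows a motion profile in free space and a force profile on a surface. A natural design uses one controller for each phase. Stability of the two phases does not by itself settle the behavior of the switched loop, because the robot may bounce at times that the designer does not choose.

For constant setpoints the transitions are well understood [2–4]. In particular, Brogliato and Orhant [5] gave an analysis of regulation that is independent of the wall stiffness. Tracking has been studied for piecewise affine systems, using convergence properties [6], or piecewise quadratic functions and periodic references with a minimum dwell time [7]. It has also been studied for instantaneous impacts [8, 9], which we do not consider.

The closest work is that of Heck, Saccon, van de Wouw and Nijmeijer [1], whose model and controller we adopt. Their Theorems 1 and 2 give ISS for arbitrary time-varying references, provided that a planar worst-case switched system is stable. In their example this takes a damping gain of about 9000 Ns/m instead of 5 Ns/m, which leads them to add a compliant wrist. Byun et al. [10] later used the same conditions to schedule the gains of an aerial manipulator. We know of no weaker published conditions for this loop with general references.

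The aim of this paper is to remove the conditions on the gains. The worst-case analysis ignores the fact that switching occurs only at a fixed wall. To sustain a destabilizing switching sequence, the reference has to keep moving towards the wall at a speed that grows with the error. Making this quantitative gives the following contributions.

1. The error is ISS with respect to the perturbations and the reference velocity for **all** positive parameters (Theorem 1). Hence ISS with respect to the reference, the conclusion of [1, Theorem 2], holds without the hypothesis of that theorem (Corollary 1).
2. The proof in [1] gives an estimate in the perturbations alone. It can hold uniformly over all references only if the loop is stable under arbitrary switching (Proposition 1). We prove it for all positive parameters under an average dwell-time condition on the reference. The threshold is exact for a stiff wall and equal damping in the two modes (Theorem 2).
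3. For fixed damping and free-motion gains, the worst-case gain to the position error has order $k_e^{1/4}$ in the wall stiffness $k_e$. Only the reference velocity inside the wall is amplified in this way (Theorem 3).
4. The estimates in the first two items extend to coupled rigid-body dynamics with model-based compensation (Theorem 4).

Several ingredients are classical: exponentially weighted energy functions of Lur'e type [11], maxima of Lyapunov functions [12], average dwell time [13], and ISS with respect to derivatives of an input [14]. The new element is the reference-dependent function of Lemma 1 and the resulting account of when the reference can feed energy into the error.

Section 2 recalls the model, and Section 3 contains the stability analysis. Section 4 revisits the example of [1], Section 5 treats several degrees of freedom, and Section 6 concludes. Two longer proofs are given in the appendices.

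## 2 System modeling and controller design

Following [1], the contact degree of freedom and the wall are described by

$$M\ddot x+b\dot x=F_c-F_e,\qquad F_e=\begin{cases}0,&x\le0,\\ k_ex+b_e\dot x,&x>0,\end{cases}\tag{1}$$

and the controller is

$$F_c=\begin{cases}M_a\ddot x_d+k_d(\dot x_d-\dot x)+k_p(x_d-x),&x\le0,\\ F_d+k_f(F_d-F_e)-b_f\dot x,&x>0.\end{cases}\tag{2}$$

Here $b\ge0$, all other parameters are positive, and $M_a$ is an estimate of $M$. At each time the desired force $F_d$ equals either zero or $\hat k_ex_d+\hat b_e\dot x_d$, where $\hat k_e,\hat b_e$ are estimates of $k_e,b_e$.

**Assumption 1.** The reference $x_d$ is bounded and continuously differentiable, with a bounded, piecewise continuous second derivative.

For all $t$, put $w_f:=F_d-k_ex_d-b_e\dot x_d$. The error $z=(z_1,z_2):=(x_d-x,\ \dot x_d-\dot x)$ satisfies

$$\Sigma^p:\quad \dot z=A_iz+Nw_i(t),\qquad A_i=\begin{bmatrix}0&1\\-K_i&-B_i\end{bmatrix},\quad N=\begin{bmatrix}0\\1\end{bmatrix},\tag{3}$$

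with $i=1$ if $x=x_d-z_1\le0$ and $i=2$ otherwise. The coefficients are

$$K_1=\frac{k_p}{M},\quad B_1=\frac{k_d+b}{M},\quad K_2=\frac{(1+k_f)k_e}{M},\quad B_2=\frac{(1+k_f)b_e+b_f+b}{M},$$

and the perturbations are

$$w_1=\frac{M-M_a}{M}\ddot x_d+\frac bM\dot x_d,\qquad w_2=\ddot x_d+\frac{b+b_f}{M}\dot x_d-\frac{1+k_f}{M}w_f.\tag{4}$$

In statements about $\Sigma^p$, the $w_i$ are arbitrary bounded measurable inputs, of which (4) is a special case. The system with $w_1=w_2=0$ is denoted by $\Sigma^u$.

Since the vector field is discontinuous, a *solution* is a locally absolutely continuous $z$ that satisfies $\dot z=\sum_i\theta_i(t)(A_iz+Nw_i)$ almost everywhere. The weights $\theta_i\ge0$ are measurable and sum to one, with $\theta_1=1$ for $x<0$ and $\theta_2=1$ for $x>0$. This covers Carathéodory and Filippov solutions. Solutions exist for all future times [15], and our upper bounds hold for every solution.

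Mode $i$ is *active* if $\theta_i>0$. We write $\bar w(t)$ for the largest $|w_i(t)|$ over the active modes, $\|f\|_t$ for the essential supremum of $|f|$ on $[t_0,t]$, and $a^\pm:=\max\{\pm a,0\}$.

## 3 Stability analysis

Under the conditions of [1], there are $c,\mu>0$ such that, for all references,

$$\|z(t)\|\le c\left(e^{-\mu(t-t_0)}\|z(t_0)\|+\|\bar w\|_t\right).\tag{5}$$

We first record the limit of this form of estimate.

**Proposition 1.** *If (5) holds with the same $c,\mu$ for all references satisfying Assumption 1, then $\dot z=A_{\sigma(t)}z$ is uniformly exponentially stable under arbitrary piecewise constant switching $\sigma$.*

**Proof.** Let $z$ solve $\dot z=A_\sigma z$ on $[t_0,t]$. Choose a polynomial $h$ whose zeros are the switching times, negative where $\sigma=1$ and positive where $\sigma=2$ between these times. Put $x_d=z_1+h$ on $[t_0,t]$, and extend it so that Assumption 1 holds. Then $x=h$, so $z$ solves $\Sigma^u$ and (5) applies. ∎

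To cover all gains, one must therefore add a term to (5) or restrict the references. We do each in turn, with the same Lyapunov function.

Let $-\lambda_i$ be the largest real part of an eigenvalue of $A_i$, and let $\lambda^*:=\min\{\lambda_1,\lambda_2\}$. If all $K_i,B_i$ are positive, then $\lambda^*>0$.

**Definition 1.** A rate $\lambda>0$ is **admissible** if, for $i=1,2$,

$$D_i:=B_i-2\lambda\ge0,\qquad P_i:=K_i-\lambda B_i+\lambda^2>0.$$

We then write

$$D:=\min_iD_i,\qquad p:=\min_iP_i,\qquad \kappa:=\frac{\max_iP_i}{p},\qquad \Delta:=(\kappa-1)p.\tag{6}$$

The characteristic polynomial of $A_i+\lambda I$ is $\xi^2+D_i\xi+P_i$. Hence every $\lambda\in(0,\lambda^*)$ is admissible, with $D>0$.

**Definition 2.** An **approach** is a connected component of the set

$$\{t:\ x_d(\dot x_d+\lambda x_d)<0\}.$$

The **approach speed** $v$ equals $|\dot x_d|$ on this set and zero elsewhere. Let $\mathcal N(t',t'')$ be the number of approaches that meet $(t',t'')$. The class $\mathcal R_\lambda(n_0,\tau)$ consists of the references satisfying Assumption 1 and

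$$\mathcal N(t',t'')\le n_0+\frac{t''-t'}{\tau}\qquad\text{for all }t'<t''.$$

Thus an approach is an interval on which $|x_d|$ shrinks faster than $e^{-\lambda t}$, on either side of the wall. These notions involve only the reference and place no limit on the number of bounces.

The next lemma is stated for scalar signals so that it can be reused in Section 5.

**Lemma 1.** *Let $\lambda,P_1,P_2>0$, with $p,\kappa,\Delta$ as in (6). Choose $\{j,k\}=\{1,2\}$ with $P_j\ge P_k$. Let $x_d$ satisfy Assumption 1, let $y,Q_1,Q_2$ be locally absolutely continuous, and put $x=x_d-y$. Suppose that, for a locally integrable $g\ge0$:*

- *(H1) $Q_1-P_1y^2=Q_2-P_2y^2\ge0$;*
- *(H2) for almost every $t$ there is an $i$ with $(-1)^ix\ge0$ and $\dot Q_i\le-2\lambda Q_i+g$.*

*Define*

$$V:=\begin{cases}Q_k,&(-1)^jx\le0,\\ \max\{Q_j-\Delta x_d^2,\ Q_j/\kappa\},&(-1)^jx>0.\end{cases}\tag{7}$$

*Let $\chi=1$ where $(-1)^jx\ge0$ and $V>px_d^2$, and let $\chi=0$ elsewhere. Then $V$ is locally absolutely continuous, $V=Q_j-\Delta x_d^2$ wherever $\chi=1$, and*

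$$py^2\le Q_j/\kappa\le V\le Q_j,\tag{8}$$

$$\dot V\le-2\lambda V+g+I\quad\text{a.e.},\qquad I:=2\Delta\,\chi\,\big[-x_d(\dot x_d+\lambda x_d)\big]^+.\tag{9}$$

**Proof.** Changing the signs of $y$ and $x_d$ and exchanging the indices if necessary, we may assume $j=2$. By (H1), $Q_2=Q_1+\Delta y^2$ and $py^2\le Q_2/\kappa\le Q_1\le Q_2$. Put

$$G:=Q_1+\Delta x^+(x^+-2x_d),\qquad H:=Q_2/\kappa.$$

Because $x(x-2x_d)=y^2-x_d^2$, we have $G=Q_1$ for $x\le0$ and $G=Q_2-\Delta x_d^2$ for $x\ge0$. Hence $V=\max\{G,H\}$ everywhere, which gives local absolute continuity and (8).

For $x\ge0$,

$$G-H=(\kappa-1)(H-px_d^2).\tag{10}$$

If $G<H$ at such a time, then $V=H<px_d^2$. Thus $V=G$ wherever $\chi=1$.

Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. For almost every $t$, with $i$ as in (H2), one of three cases therefore applies.

- If $i=1$, then $V=Q_1$ and $\dot V=\dot Q_1\le-2\lambda V+g$.
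- If $i=2$ and $V=H$, then $\dot V=\dot Q_2/\kappa\le-2\lambda V+g$.
- If $i=2$ and $V>H$, then (10) gives $H>px_d^2$, so $\chi=1$. Moreover,
$$\dot V=\dot Q_2-2\Delta x_d\dot x_d\le-2\lambda V+g-2\Delta x_d(\dot x_d+\lambda x_d).$$

In each case (9) holds. ∎

The term $I$ is the power that the reference feeds into the error. It vanishes outside approaches. The next lemma shows that, apart from the effect of $g$, one approach multiplies $e^{2\lambda t}V$ by at most $\kappa$, however fast it is and however many bounces it causes.

**Lemma 2.** *In the setting of Lemma 1, if $\mathcal N(t_0,t)<\infty$, then*

$$V(t)\le\kappa^{\mathcal N(t_0,t)}e^{-2\lambda(t-t_0)}V(t_0)+\int_{t_0}^t\kappa^{\mathcal N(\xi,t)}e^{-2\lambda(t-\xi)}g(\xi)\,d\xi.\tag{11}$$

**Proof.** Put $U=e^{2\lambda t}V$, $R=e^{2\lambda t}x_d^2$ and $\tilde g=e^{2\lambda t}g$. The approaches are the components of $\{\dot R<0\}$, and (9) reads

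$$\dot U\le\tilde g+\Delta\chi\,[-\dot R]^+,$$

with $\chi=0$ unless $U>pR$. Outside approaches, $\dot U\le\tilde g$.

Let $(t_a,t_b)$ lie in one approach. We claim that

$$U(t_b)\le\kappa\Big(U(t_a)+\int_{t_a}^{t_b}\tilde g\Big).$$

This is clear if $U\le pR$ throughout. Otherwise, let $t_c$ be the infimum of the times in $[t_a,t_b]$ at which $U>pR$. Then

$$pR(t_c)\le U(t_c)\le U(t_a)+\int_{t_a}^{t_c}\tilde g.$$

Since $R$ is nonnegative and decreasing on the interval,

$$U(t_b)\le U(t_c)+\Delta R(t_c)+\int_{t_c}^{t_b}\tilde g\le\kappa U(t_c)+\int_{t_c}^{t_b}\tilde g.$$

This proves the claim. Concatenating the approaches and the intervals between them gives (11). ∎

To apply the lemmas to $\Sigma^p$, take

$$y:=z_1,\qquad s:=z_2+\lambda z_1,\qquad Q_i:=s^2+P_iy^2.\tag{12}$$

**Lemma 3.** *Let $\lambda$ be admissible. Along every solution of $\Sigma^p$, the functions (12) satisfy (H1) and (H2) with $g=2|s|\bar w$. If $D>0$, they also do so with $g=\bar w^2/(2D)$.*

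**Proof.** (H1) is immediate. In mode $i$,

$$\dot y=s-\lambda y,\qquad \dot s=-P_iy-(D_i+\lambda)s+w_i.\tag{13}$$

Writing $\dot Q|_i$ for the derivative along the $i$-th vector field, we obtain

$$\dot Q_i|_i=-2\lambda Q_i-2D_is^2+2sw_i.$$

If mode $i$ is active, the last two terms sum to at most $g$, for either choice of $g$.

Almost everywhere, $\dot Q_1=\sum_i\theta_i\dot Q_1|_i$, so some active $i$ satisfies $\dot Q_1\le\dot Q_1|_i$. The difference $Q_2-Q_1$ depends only on $y$, and $\dot y$ is the same in both modes. Hence also $\dot Q_2\le\dot Q_2|_i$, and so $\dot Q_i\le\dot Q_i|_i$. Finally, an active mode satisfies $(-1)^ix\ge0$. ∎

By (8), $V$ is bounded above and below by positive multiples of $\|z\|^2$, uniformly in the reference. We can now state the main result.

**Theorem 1.** *Let $K_1,K_2,B_1,B_2>0$ be arbitrary and let $0<\lambda<\lambda^*$. For every reference satisfying Assumption 1, every solution of $\Sigma^p$ obeys*

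$$p\,z_1(t)^2\le V(t)\le e^{-2\lambda(t-t_0)}V(t_0)+\frac{\|\bar w\|_t^2}{4\lambda D}+\frac{\Delta\,\|v\|_t^2}{4\lambda^2}.\tag{14}$$

*Consequently, with $c$ depending only on $K_i$, $B_i$ and $\lambda$,*

$$\|z(t)\|\le c\left(e^{-\lambda(t-t_0)}\|z(t_0)\|+\|\bar w\|_t+\|v\|_t\right),\qquad 0\le v\le|\dot x_d|.\tag{15}$$

**Proof.** During an approach,

$$-x_d(\dot x_d+\lambda x_d)\le|x_d|v-\lambda x_d^2\le\frac{v^2}{4\lambda}.$$

Lemmas 1 and 3 therefore give

$$\dot V\le-2\lambda V+\frac{\bar w^2}{2D}+\frac{\Delta v^2}{2\lambda}.$$

Integration and (8) yield (14) and (15). ∎

No rate above $\lambda^*$ is possible. Indeed, for a constant nonzero reference, small solutions of $\Sigma^u$ stay in the mode selected by the sign of $x_d$.

For the actual closed loop, $v$ is not a new kind of input, since $\dot x_d$ already enters the perturbations (4).

**Corollary 1.** *Consider (1)–(2), with any parameters as in Section 2, and let $0<\lambda<\lambda^*$. There is a constant $c$ such that, for all references satisfying Assumption 1,*

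$$\|z(t)\|\le c\left(e^{-\lambda(t-t_0)}\|z(t_0)\|+\|\dot x_d\|_t+\|\ddot x_d\|_t+\|w_f\|_t\right).$$

*In particular, the loop is ISS with respect to $(x_d,\dot x_d,\ddot x_d)$. If $w_f\equiv0$ and $\dot x_d(t_0)=0$, the three input terms can be replaced by $\max_i\|w_i\|_t$.*

**Proof.** Insert (4) in (15), and note that $|w_f|$ is at most a constant times $|x_d|+|\dot x_d|$. In the last case, $\ddot x_d+\beta\dot x_d=w_2$ with $\beta=(b+b_f)/M>0$, so $\|v\|_t\le\|\dot x_d\|_t\le\|w_2\|_t/\beta$. ∎

Theorem 1 also bounds the duration of bouncing. Suppose that after $t_0$ there is no approach, $|x_d|\ge\delta>0$, and $\bar w^2\le2\lambda Dp\delta^2$. Then (14) gives $|z_1(t)|<\delta$ as soon as $e^{2\lambda(t-t_0)}>2V(t_0)/(p\delta^2)$. From then on, $x$ has the sign of $x_d$ and no switching occurs.

We now return to the estimate (5), which has no velocity term.

**Theorem 2.** *Let $K_i,B_i>0$, let $\lambda$ be admissible, and put*

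$$\tau^*:=\frac{\ln\kappa}{2\lambda}.$$

*(i) If $\tau>\tau^*$, then for every $n_0$ the estimate (5) holds uniformly over $\mathcal R_\lambda(n_0,\tau)$, with $\mu=\lambda(1-\tau^*/\tau)$.*

*(ii) Suppose that $\lambda=B_2/2$, so that $B_2\le B_1$, and that $P_2>P_1$. Let $\phi$ solve*

$$\ddot\phi+D_1\dot\phi+P_1\phi=0,\qquad\phi(0)=0,\quad\dot\phi(0)=1,$$

*and let $T_1$ be the first positive zero of $\dot\phi$. Put*

$$\tau_-:=\frac1\lambda\ln\big(\phi(T_1)\sqrt{P_2}\big),\qquad T_0:=T_1+\frac{3\pi}{2\sqrt{P_2}}.$$

*Assume $\tau_->T_0$, which holds for all large $K_2$. Then, for every $\tau<\tau_-$, the ratio $\|z(t)\|/\|z(t_0)\|$ is unbounded over the solutions of $\Sigma^u$ with references in $\mathcal R_\lambda(3,\tau)$. The gap $\tau^*-\tau_-$ does not depend on $K_2$, and it is zero if $B_1=B_2$.*

**Proof.** Part (ii) is proved in Appendix A. For (i), take $g=2|s|\bar w$. For any $\varepsilon>0$, Lemma 2 gives $V\le m$, where

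$$m(t):=\kappa^{n_0}\Big(e^{-2\mu(t-t_0)}(V(t_0)+\varepsilon)+\int_{t_0}^te^{-2\mu(t-\xi)}g(\xi)\,d\xi\Big)>0.$$

By (8), $s^2\le\kappa V\le\kappa m$. Hence $\frac{d}{dt}\sqrt m\le-\mu\sqrt m+\kappa^{n_0+1/2}\bar w$. Integrating and letting $\varepsilon\to0$, we find

$$\sqrt{V(t)}\le\kappa^{n_0/2}e^{-\mu(t-t_0)}\sqrt{V(t_0)}+\frac{\kappa^{n_0+1/2}}{\mu}\|\bar w\|_t,$$

which implies (5). ∎

Thus, with exact feedforward, the error converges to zero globally and exponentially whenever the reference approaches the wall sufficiently rarely. The required interval grows only logarithmically with the stiffness.

For example, let $x_d$ be a periodic trigonometric polynomial of degree $\ell$ with highest frequency $f$ Hz. Then $x_d(\dot x_d+\lambda x_d)$ has at most $4\ell$ zeros per period, counted with multiplicity. There are therefore at most $2\ell$ approaches per period, and $x_d\in\mathcal R_\lambda(2\ell+1,1/(2f))$. Part (i) applies whenever $2f\tau^*<1$, for every amplitude and offset.

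In (14), the gain from $v$ to $z_1$ is of order $\sqrt{K_2}$. The last theorem of this section determines the true order. It is proved in Appendix B.

**Theorem 3.** *Fix $K_1,B_1,B_2>0$ and $0<\mu<\min\{\lambda_1,B_2/2\}$. There are $\bar K,C,c>0$, depending only on these four numbers, such that the following holds for all $K_2\ge\bar K$.*

*(i) Let $x_d$ satisfy Assumption 1, with $|\dot x_d|\le v_-$ where $x_d<0$ and $|\dot x_d|\le v_+$ where $x_d>0$. Every solution of $\Sigma^p$ with $\bar w\le W$ and $x(t_0)\le0$ satisfies*

$$|z_1(t)|\le C\left(e^{-\mu(t-t_0)}\|z(t_0)\|+W+v_-+K_2^{1/4}v_+\right).\tag{16}$$

*For $x(t_0)>0$, the same holds with $\|z(t_0)\|$ replaced by $|z_2(t_0)|+\sqrt{K_2}\,|z_1(t_0)|$.*

*(ii) There are inputs with $|w_i|\le1$, a reference satisfying Assumption 1 with $x_d\ge0$ and $|\dot x_d|\le1$, and a solution of $\Sigma^p$ starting from $z=0$, such that $\sup_t|z_1(t)|\ge cK_2^{1/4}$.*

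Inside the wall, $k_ex_d$ is the elastic part of the desired force. If its rate of change is bounded independently of $k_e$, then $v_+=O(1/k_e)$ and the last term of (16) is $O(k_e^{-3/4})$. For such references, which necessarily cross the wall slowly, fixed damping gives a position bound that is uniform in the stiffness, as long as $W$ and $v_-$ are bounded.

## 4 Example with a stiff environment

The example of [1] has, in SI units,

$$M=1,\quad b=0,\quad k_e=10^6,\quad b_e=10,\quad k_p=4000,\quad k_d=80,\quad k_f=1.$$

Thus $K_1=4000$, $B_1=80$, $K_2=2\cdot10^6$ and $B_2=20+b_f$. As reported there, the worst-case test fails for $b_f=5$ and narrowly passes for $b_f=9000$.

Corollary 1 gives ISS for every $b_f>0$. For $b_f=5$, every rate below $12.5\ \mathrm{s}^{-1}$ is available. Evaluating Theorem 2 at $\lambda=B_2/2$ gives the following rounded values.

| $b_f$ | $\lambda$ | $\kappa$ | $T_0$ | $\tau_-$ | $\tau^*$ | $1/(2\tau^*)$ |
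|---|---|---|---|---|---|---|
| 5 | 12.5 | 634 | 0.025 s | 0.21 s | 0.26 s | 1.9 Hz |
| 60 | 40 | 833 | 0.035 s | 0.084 s | 0.084 s | 5.9 Hz |

With $b_f=60$, the estimate (5) therefore holds for every periodic reference whose frequencies lie below 5.9 Hz. This damping gain is 150 times smaller than the one used in [1].

These results agree with the decaying bounces that [1] observes for $b_f=5$. ISS does not exclude bouncing or large impact forces, so a compliant wrist can still improve performance. It is not needed for ISS with respect to the reference.

## 5 Manipulators with several degrees of freedom

### 5.1 Model and controller

Lemmas 1 and 2 use no planar geometry, so the contact direction need not be decoupled from the others. In task coordinates $q\in\mathbb R^n$ with $x=q_1$, consider

$$\mathbf M(q)\ddot q+\mathbf C(q,\dot q)\dot q+\mathbf F_g(q)=\mathbf F_c-\nu F_e+d(t).\tag{17}$$

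Here $\nu$ is the first unit vector, $F_e$ is as in (1), and $d$ is a bounded disturbance. We assume smooth coefficients, $m_1\mathbf I\preceq\mathbf M\preceq m_2\mathbf I$ with $m_1>0$, and skew symmetry of $\dot{\mathbf M}-2\mathbf C$.

Let the components of $q_d$ satisfy Assumption 1, the first being $x_d$. Write $e=q_d-q=(e_1,e_T)$ and $\dot q_r=\dot q_d+\lambda e$. We combine the switched feedback with the compensation of Slotine and Li [16]:

$$\mathbf F_c=\mathbf M\ddot q_r+\mathbf C\dot q_r+\mathbf F_g+\begin{bmatrix}F_n\\ \mathbf K_Te_T+\mathbf B_T\dot e_T\end{bmatrix},\qquad F_n=\begin{cases}k_pe_1+k_d\dot e_1,&x\le0,\\ F_d+k_f(F_d-F_e)+b_f\dot e_1,&x>0.\end{cases}\tag{18}$$

The matrices $\mathbf K_T,\mathbf B_T$ are symmetric positive definite. With $s=\dot e+\lambda e$, the closed loop is

$$\mathbf M\dot s+\mathbf Cs+\mathbf B_i\dot e+\mathbf K_ie=\mathbf w_i,\qquad \mathbf w_1=-d,\quad\mathbf w_2=-d-(1+k_f)w_f\nu,$$

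where

$$\mathbf K_1=\operatorname{diag}(k_p,\mathbf K_T),\qquad\mathbf K_2=\operatorname{diag}((1+k_f)k_e,\mathbf K_T),$$

$$\mathbf B_1=\operatorname{diag}(k_d,\mathbf B_T),\qquad\mathbf B_2=\operatorname{diag}((1+k_f)b_e+b_f,\mathbf B_T).$$

Solutions and $\bar w$ are defined as in Section 2.

### 5.2 Stability

**Theorem 4.** *For arbitrary positive gains, choose $\lambda>0$ in (18) so small that $\mathbf P_i:=\mathbf K_i-\lambda\mathbf B_i\succ0$ and $\mathbf B_i\succ\lambda m_2\mathbf I$ for $i=1,2$. Let $P_i$ be the first diagonal entry of $\mathbf P_i$, and define $\kappa$ by (6). Then every solution of (17)–(18) satisfies (15) with $z=(e,\dot e)$ and a constant independent of the reference. If $\tau>\ln\kappa/(2\lambda)$, it also satisfies (5), uniformly over $x_d\in\mathcal R_\lambda(n_0,\tau)$.*

**Proof.** Put $y=e_1$ and $Q_i=s^\top\mathbf Ms+e^\top\mathbf P_ie$. The block structure gives (H1). By skew symmetry,

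$$\dot Q_i|_i=-2\lambda Q_i-2s^\top(\mathbf B_i-\lambda\mathbf M)s+2s^\top\mathbf w_i.$$

Choose $D>0$ with $\mathbf B_i\succeq(\lambda m_2+D)\mathbf I$. The argument of Lemma 3 gives (H2) with $g=\bar w^2/(2D)$. Both $Q_i$ are uniformly comparable to $\|z\|^2$, and hence so is $V$. The proof of Theorem 1 now gives (15). Inserting the same $g$ in (11) gives (5). ∎

## 6 Conclusion

For the Kelvin–Voigt model, the switched controller of [1] is ISS with respect to the reference and its first two derivatives for all positive gains. The reference feeds energy into the error only while it approaches the wall, and each approach costs at most a factor $\kappa$. This yields an explicit dwell-time condition for an estimate in the perturbations alone, which is exact for a stiff wall and equal damping in the two modes. For fixed damping, the worst-case position gain has order $k_e^{1/4}$.

The lower bounds concern $\Sigma^u$ and $\Sigma^p$ with free inputs, not the particular perturbations (4). The results apply to the reduced second-order wrist model of [1] for all positive wrist parameters. They do not cover the full fourth-order wrist model, or sensor and actuator delays.

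## References

[1] D.J.F. Heck, A. Saccon, N. van de Wouw, H. Nijmeijer. Switching control for tracking of a hybrid position-force trajectory. arXiv:1503.00603, 2015. Theorem numbers refer to this version. See also: Guaranteeing stable tracking of hybrid position-force trajectories for a robot manipulator interacting with a stiff environment. *Automatica* 63:235–247, 2016.

[2] T.-J. Tarn, Y. Wu, N. Xi, A. Isidori. Force regulation and contact transition control. *IEEE Control Systems Magazine* 16, 1996.

[3] Z. Doulgeri, G. Iliadis. Contact stability analysis of a one degree-of-freedom robot using hybrid system stability theory. *Robotica* 23, 2005.

[4] R. Carloni, R.G. Sanfelice, A.R. Teel, C. Melchiorri. A hybrid control strategy for robust contact detection and force regulation. *American Control Conference*, 2007.

[5] B. Brogliato, P. Orhant. Contact stability analysis of a one degree-of-freedom robot. *Dynamics and Control* 8, 1998.

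[6] N. van de Wouw, A. Pavlov. Tracking and synchronisation for a class of PWA systems. *Automatica* 44, 2008.

[7] N. Hanke, Z. Liu, O. Stursberg. Synthesis of limit cycles and reference tracking via switching affine systems. arXiv:2605.06181, 2026.

[8] F. Forni, A.R. Teel, L. Zaccarian. Follow the bouncing ball: global results on tracking and state estimation with impacts. *IEEE Transactions on Automatic Control* 58, 2013.

[9] J.J.B. Biemond, W.P.M.H. Heemels, R.G. Sanfelice, N. van de Wouw. Distance function design and Lyapunov techniques for the stability of hybrid trajectories. arXiv:1501.00161, 2015.

[10] J. Byun, B. Kim, C. Kim, D.D. Oh, H.J. Kim. Stable contact guaranteeing motion/force control for an aerial manipulator on an arbitrarily tilted surface. arXiv:2301.08078, 2023.

[11] H.K. Khalil. *Nonlinear Systems*, 3rd edition. Prentice Hall, 2002.

[12] M. Della Rossa, A. Tanwani, L. Zaccarian. Max-min Lyapunov functions for switched systems and related differential inclusions. arXiv:2006.07227, 2020.

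[13] J.P. Hespanha, A.S. Morse. Stability of switched systems with average dwell-time. *IEEE Conference on Decision and Control*, 1999.

[14] D. Angeli, E.D. Sontag, Y. Wang. Input-to-state stability with respect to inputs and their derivatives. *International Journal of Robust and Nonlinear Control* 13, 2003.

[15] A.F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[16] J.-J.E. Slotine, W. Li. On the adaptive control of robot manipulators. *International Journal of Robotics Research* 6, 1987.

## Appendix A. Sharpness of the dwell-time threshold

We prove Theorem 2(ii). The classes $\mathcal R_\lambda(3,\tau)$ grow as $\tau$ decreases, so we may assume $T_0\le\tau<\tau_-$. Put

$$\omega=\sqrt{P_2},\qquad\eta=\phi(T_1),\qquad Y=e^{\lambda t}z_1,\qquad X=e^{\lambda t}x_d.$$

Since $D_2=0$, the system $\Sigma^u$ becomes

$$\ddot Y+D_1\dot Y+P_1Y=0\quad\text{if }X\le Y,\qquad\qquad\ddot Y+\omega^2Y=0\quad\text{if }X>Y.$$

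The approaches are the components of $\{X\dot X<0\}$.

*One cycle.* Measure time from the start of the cycle, where $Y=X=\dot X=0$ and $\dot Y=a\omega>0$. On $[0,T_1]$, take

$$Y=a\omega\phi(t),\qquad X=(t/T_1)\,Y.$$

Then $X$ increases and $X<Y$ on $(0,T_1)$. At $T_1$ we have $X=Y=a':=\eta\omega a$, $\dot Y=0$ and $\dot X>0$.

Continue with $Y=a'\cos\omega(t-T_1)$ for a time $(3\pi/2+2\pi\ell)/\omega$, where $\ell\ge0$ is an integer. In the interior of the last half-period, $Y<0$. Extend $X$ as a $C^1$, piecewise $C^2$ function that increases until this half-period begins, has $\dot X<0$ in its interior, and ends with $X=\dot X=0$. Then $X>Y$ throughout the interior of this second phase, so $Y$ is a solution.

The cycle has length $T_0+2\pi\ell/\omega$ and contains exactly one approach. It ends in its initial configuration, with $a$ multiplied by $\eta\omega$.

*Concatenation.* Start at $t_0=0$. Because $\tau\ge T_0$, the integers $\ell$ can be chosen successively so that the $k$-th cycle ends at a time $t_k\in(k\tau-2\pi/\omega,\,k\tau]$. The $k$-th approach is $(t_k-\pi/\omega,t_k)$, which lies in $((k-2)\tau,k\tau]$. Hence

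$$\mathcal N(t',t'')\le3+(t''-t')/\tau.$$

Stop after $k$ cycles and set $x_d=0$ afterwards. This reference belongs to $\mathcal R_\lambda(3,\tau)$, and

$$\frac{\|z(t_k)\|}{\|z(0)\|}=e^{-\lambda t_k}(\eta\omega)^k\ge e^{k\lambda(\tau_--\tau)}\longrightarrow\infty\qquad(k\to\infty).$$

Finally, $\tau^*-\tau_-=-\lambda^{-1}\ln(\eta\sqrt{P_1})$ does not involve $K_2$. If $B_1=B_2$, then $D_1=0$ and $\eta=1/\sqrt{P_1}$, so the gap is zero. ∎

## Appendix B. Dependence on the wall stiffness

### B.1 Proof of Theorem 3(i)

Fix $\lambda$ with $\mu<\lambda<\min\{\lambda_1,B_2/2\}$. Choose $\bar K$ so that, for $K_2\ge\bar K$, we have $P_2>P_1$ and $\omega:=\sqrt{P_2}\ge D_2+2$. Then $p=P_1$ and $\Delta\le\omega^2\le K_2$. Write

$$r=x_d,\qquad\Gamma=W+v_-+\sqrt\omega\,v_+.$$

We may assume $\Gamma>0$, since the other case follows by letting $W\downarrow0$. Note that $|\dot r|\le\Gamma$ and that $r^+$ is $v_+$-Lipschitz. Below, $C$ denotes constants depending only on $K_1,B_1,B_2,\lambda$.

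We first show that there are $T\in(0,1]$ and $L_0\ge8$, independent of $K_2$, with the following property. If $L\ge L_0$ and $\sqrt V\ge L\Gamma$ on a compact interval $J$ of length at most $T$, then the term $I$ in (9) satisfies

$$\int_JI\le C\,\Gamma\max_J\sqrt V.\tag{19}$$

We may suppose that $I>0$ at some time in $J$. At that time $|r|<\Gamma/\lambda$. Hence $|r|\le c_1\Gamma$ on $J$, with $c_1=1+1/\lambda$. Taking $L_0^2\ge2pc_1^2$, we obtain

$$pr^2\le V/2\ \text{ on }J,\qquad V=Q_2-\Delta r^2\ \text{ on }J_c:=\{t\in J:x(t)\ge0\}.\tag{20}$$

*Step 1: $J_c$ is an interval.* At a zero of $x$ in $J$ we have $y=r$ and $s^2=V-pr^2\ge V/2$. For $L_0$ large, this gives

$$|z_2|\ge(L/\sqrt2-\lambda c_1)\Gamma\ge L\Gamma/2\ge4\Gamma.$$

Thus $\dot x=\dot r-z_2\ne0$, and $x$ has finitely many zeros in $J$.

Let $t_a$ be a zero with $\dot x(t_a)<0$. Then $u:=z_2(t_a)\ge4\Gamma$. As long as mode 1 persists and $t-t_a\le1$, variation of constants gives

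$$|z_2(t)-u|\le C(t-t_a)\big(\|z(t_a)\|+W\big)\le c_2(t-t_a)u,\tag{21}$$

where $c_2$ is independent of $K_2$, $L$ and $T$. Set $T=\min\{1,1/(2c_2)\}$. Then $z_2\ge u/2>\dot r$ while mode 1 persists in $J$, so $x$ keeps decreasing until the end of $J$. Contact cannot be regained within $J$, and $J_c$ is an interval.

*Step 2: $|J_c|\le4\pi/\omega$.* On $J_c$, equation (13) holds with $i=2$ almost everywhere, and $Q_2\ge V>0$. Write $(\omega y,s)=\sqrt{Q_2}\,(\sin\vartheta,\cos\vartheta)$. Since $\sqrt{Q_2}\ge W$,

$$\dot\vartheta=\omega+\frac{\omega y\,(D_2s-w_2)}{Q_2}\ge\omega-\frac{D_2}{2}-1\ge\frac\omega2.$$

If $|J_c|>4\pi/\omega$, there is a time in $J_c$ with $s=0$ and $y>0$. At that time $0<y\le r$, so $V=\omega^2y^2-\Delta r^2\le pr^2$. This contradicts (20).

*Step 3: the energy supplied during contact.* The function $I$ vanishes on $J\setminus J_c$. Where $r>0$, we have $I\le\omega^2v_+^2/(2\lambda)$. By Step 2, these times contribute at most

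$$2\pi\omega v_+^2/\lambda\le C\Gamma^2$$

to the integral in (19).

At times in $J_c$ with $r<0$, we have $y\le r$ and hence $I\le2\Gamma\omega^2y^-$. If there is such a time, Step 2 and the Lipschitz bound on $r^+$ give

$$y^+\le r^+\le4\pi\Gamma/\omega\quad\text{on }J_c.$$

Therefore $\int_{J_c}\omega^2y^+\le16\pi^2\Gamma$. Also, $y^2\ge r^2$ at the points of $J_c$ with $r\le0$, so on all of $J_c$

$$s^2=V-\omega^2y^2+\Delta r^2\le V+\omega^2(r^+)^2\le CV.$$

Integrating the equation for $s$ in (13) now gives

$$\int_{J_c}\omega^2y^-=\int_{J_c}\omega^2y^++\int_{J_c}\big(\dot s+(D_2+\lambda)s-w_2\big)\le C\max_J\sqrt V.$$

Since $\Gamma\le\sqrt V$ on $J$, this proves (19).

*Step 4: decay.* Use (9) with $g=W^2/(2D)$. On an interval $J=[t_a,t_b]$ as above, (19) gives

$$\int_J(g+I)\le\varepsilon\max_JV,\qquad\varepsilon=C/L.$$

Fix $L$ so large that $\varepsilon\le1/2$ and $e^{-2\lambda T}+2\varepsilon\le e^{-2\mu T}$. Then $\max_JV\le2V(t_a)$. If $|J|=T$, we also get $V(t_b)\le e^{-2\mu T}V(t_a)$.

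Suppose now that $V(t)>L^2\Gamma^2$. Let $[t',t]\subset[t_0,t]$ be the longest interval ending at $t$ on which $V\ge L^2\Gamma^2$. Either $t'=t_0$ or $V(t')=L^2\Gamma^2$. Dividing this interval into pieces of length $T$ and a remainder gives

$$V(t)\le2e^{2\mu T}\max\big\{e^{-2\mu(t-t_0)}V(t_0),\ L^2\Gamma^2\big\}.$$

The same bound is trivial if $V(t)\le L^2\Gamma^2$.

Finally, $P_1z_1^2\le V\le Q_2$, and $V=Q_1\le C\|z\|^2$ when $x\le0$. Together with $\sqrt\omega\le K_2^{1/4}$, these facts give both assertions. ∎

### B.2 Proof of Theorem 3(ii)

Put $\alpha=B_2/2$, and now let $\omega=\sqrt{K_2-\alpha^2}$, which we take to be large. Let $w_2=0$. On $[-1,0]$, set

$$z_1=e^{-\alpha t}(1-t^2)^2,\qquad x_d=(1-t^2)z_1,\qquad w_1=\ddot z_1+B_1\dot z_1+K_1z_1.$$

Then $x=-t^2z_1\le0$, so this is a solution in mode 1 with $z(-1)=0$.

For $t>0$, let $w_1=0$ and $x_d=e^{-\alpha t}X(t)$. Here $X$ is smooth and nonincreasing, with $|\dot X|\le1$, $X=1$ on $[0,\pi/\omega]$, and $X=1-1/\omega$ for $t\ge3\pi/(2\omega)$. Such an $X$ exists because $\pi/2>1$. The reference is nonnegative and satisfies Assumption 1. Both $\dot x_d$ and $w_1$ are bounded independently of $K_2$.

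The solution continues in contact as $z_1=e^{-\alpha t}\cos\omega t$, up to the time $t_1\in(3\pi/(2\omega),2\pi/\omega)$ at which $\cos\omega t_1=1-1/\omega$. At that time $0<z_1\le1$ and, for large $\omega$,

$$z_2(t_1)\ge e^{-\alpha t_1}\big(\sqrt{2\omega-1}-\alpha\big)\ge\sqrt\omega.$$

As in (21), the mode-1 solution from this state has $z_2\ge\sqrt\omega/2$ for a time $T'>0$ independent of $K_2$. During that time $z_1$ increases and $x_d$ decreases, so the system does stay in mode 1. Hence

$$z_1(t_1+T')\ge T'\sqrt\omega/2.$$

The system $\Sigma^p$ is invariant under multiplication of $(z,x_d,w_1,w_2)$ by a positive constant. Rescaling by a constant independent of $K_2$ gives $|w_i|\le1$ and $|\dot x_d|\le1$. Since $\sqrt\omega\ge K_2^{1/4}/2$ for large $K_2$, the claim follows. ∎
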